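# The Price of Moment Alignment: Matching $N$ Derivatives Costs $N\log N$ in Cross-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment alignment seeks to generalize across domains by equalizing the derivatives of their losses with respect to the classifier head. Its theory bounds what alignment gains. We ask what it costs: how small can the source risk be, over all encoders, once the first $N$ derivatives agree? We study softmax heads with an intercept, noisy labels and unequal class proportions. Whenever alignment is feasible, the least cross-entropy is $\Theta(N\log N)$. For two classes it is $(2\Lambda+o(1))N\log N$, where $\Lambda$ is the value of a linear program that does not involve $N$. Approximate alignment of two-class heads obeys a nonasymptotic lower bound that is linear in $N$, with an optimal constant. Known trade-offs for invariant representations give a bounded price, paid in accuracy. The price of moment alignment is unbounded, and it can be paid entirely in overconfidence.

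**Table 1:** Best average source performance on the two-class problem of Example 1, with label noise $\eta$ and base-rate gap $\Delta$.

| What is matched | Classification error | Cross-entropy |
|---|---|---|
| Gradients | $\eta$ | Bayes risk |
| Feature distributions | at least $\eta+\Delta/2$ | at most $\log 2$ |
| **$N$ derivatives, to tolerance $1/N$** | $\eta+o(1)$ | $(1+o(1))\,\eta\Delta N$ |
| **$N$ derivatives, exactly** | $\eta+o(1)$ | $(2+o(1))\,\eta\Delta N\log N$ |

## 1 Introduction

Many methods for domain generalization (DG) make some statistic agree across the source domains. The statistic may be the feature distribution, the gradient of the loss (Shi et al., 2022), or its Hessian (Rame et al., 2022; Hemati et al., 2023). Chen, Si, Zhang and Zhao (2025) place the last two in a hierarchy called *moment alignment*. They bound the target risk using the source risk and the discrepancies between head derivatives of orders $1,\dots,N$. They leave open whether alignment beyond order two is feasible or beneficial.

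Such a bound helps only if the source risk and the discrepancies can be small together. For distribution matching there is a known obstruction: identical feature laws force errors when class proportions differ (Zhao et al., 2019). That argument does not apply to moment alignment. Order $N$ imposes finitely many equations on an arbitrary encoder, and the feature laws may remain far apart. One might therefore expect alignment to be cheaper than invariance.

We show that in cross-entropy it is eventually far more expensive. Matching the gradient makes the average predictions differ across domains by exactly the difference in class proportions. Matching higher derivatives prevents moderately confident examples from supplying this difference. It must come from examples whose logits are too large for those derivatives to detect. For two classes, we locate this threshold at $(2+o(1))N\log N$.

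Our contributions are as follows.

- *The price of exact alignment.* We determine when alignment is feasible and find the growth rate of its cost for every number of classes. For two classes we also find the leading constant.
- *The price of approximate alignment.* For two classes, we prove an inequality between risk and misalignment that holds at every order, including gradient and Hessian matching.
- *A separation from invariance.* On a simple problem, alignment of high order preserves Bayes accuracy while its cross-entropy diverges.

To our knowledge, these are the first sharp bounds on the risk forced by derivative matching of a given order. Appendix D discusses earlier work and the origin of our tools.

## 2 Preliminaries

Let $\mu_1,\mu_2$ be source domains on $\mathcal Z\times[C]$, with $C\ge2$. Labels are written as one-hot vectors $y\in\{e_1,\dots,e_C\}$. We abbreviate the difference and the average over domains by
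$$\mathsf D[f]=\mathbb E_{\mu_1}f-\mathbb E_{\mu_2}f,\qquad \mathsf A[f]=\tfrac12\left(\mathbb E_{\mu_1}f+\mathbb E_{\mu_2}f\right).$$
With more sources, our lower bounds apply to every pair. In asymptotic statements, $N\to\infty$ while the domains stay fixed.

### 2.1 Aligned Models

A *model* consists of an encoder $z\mapsto x\in\mathbb R^d$ and a head $\theta=(W,b)$. The dimension $d$ is arbitrary. The encoder is measurable and may use independent randomness. The logits, probabilities and loss are
$$u=Wx+b,\qquad p=\nabla\psi(u),\qquad \ell=\psi(u)-\langle y,u\rangle,\qquad \psi(u)=\log\sum_c e^{u_c}.$$
We write $\mathcal L_{\mu_i}(\theta)=\mathbb E_{\mu_i}\ell$. The loss depends on $u$ only through its class in $U=\mathbb R^C/\mathbb R\mathbf 1$. At order $N$ we require $\mathsf A[\|x\|^N]<\infty$, which justifies differentiating $N$ times under the expectation.

**Definition 1 (price of alignment).** A model is *$N$-aligned* if $\nabla^n_\theta\mathcal L_{\mu_1}(\theta)=\nabla^n_\theta\mathcal L_{\mu_2}(\theta)$ for $1\le n\le N$. The *price* $\mathrm P_N$ is the infimum of $\mathsf A[\ell]$ over all $N$-aligned models.

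The penalty of the CMA algorithm of Chen et al. (2025) vanishes exactly on the $2$-aligned models.

### 2.2 Base Rates and Label Noise

Let $\Delta=\frac12\|\mathsf D[y]\|_1$ be the total variation distance between the class proportions. Let $\tau$ be the total variation distance between the input distributions.

**Assumption 1 (label noise).** For some $\eta>0$ and both $i$, $\max_c\mu_i(y=e_c\mid z)\le1-\eta$ almost surely.

**Example 1 (flipped labels).** Let $C=2$, and let the input distributions be mutually singular. In both domains, the label is a fixed function $h(z)$ flipped with probability $\eta\in(0,\frac12)$. Put $a_i=\mu_i(h=1)$ and suppose $a_1>a_2$. Then $\tau=1$ and $\Delta=(1-2\eta)(a_1-a_2)$.

This example is a covariate shift. Its Bayes logits have zero gradient in both domains, so an invariant optimal predictor exists and $\mathrm P_1$ is the Bayes risk.

## 3 Theory of the Price of Alignment

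We begin with feasibility (Section 3.1), then treat approximate alignment (Section 3.2) and exact alignment (Section 3.3). Appendices A, B and C contain the proofs.

### 3.1 Feasibility

**Proposition 1 (boundary cases).** If $\Delta=0$, then $\mathrm P_N\le\log C$ for every $N$. If $\Delta>0$ and $\Delta\ge\tau$, then no model is $1$-aligned.

In the remaining case, $0<\Delta<\tau$, Theorem 3 shows that alignment is feasible at every order.

### 3.2 The Price of Approximate Alignment

We measure misalignment by
$$\mathcal E_N=\sum_{n=1}^N\frac{\|\theta\|^{n-1}}{(n-1)!}\,\big\|\nabla^n_\theta\mathcal L_{\mu_1}(\theta)-\nabla^n_\theta\mathcal L_{\mu_2}(\theta)\big\|_F .$$
The transfer bound of Chen et al. (2025, Theorem 2) weights the same norms by $r^n/n!$, where $r$ is a radius in parameter space. The quantity $\mathcal E_N$ is the derivative of that sum at $r=\|\theta\|$.

**Theorem 1 (risk versus misalignment).** Let $C=2$. Under Assumption 1, every model satisfies
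$$\mathsf A[\ell]\ \ge\ \eta N\,(\Delta-\mathcal E_N)\qquad\text{for every }N\ge1 .$$
In Example 1, for each $\varepsilon>0$, there are models with $\mathsf A[\ell]\le(1+\varepsilon)\eta\Delta N+\log2$ and $\mathcal E_N=e^{-\Omega(N)}$.

Thus a model that does as well as uniform guessing has $\mathcal E_N\ge\Delta-(\log2)/(\eta N)$, however expressive its encoder is.

### 3.3 The Price of Exact Alignment

Exact alignment costs a further logarithmic factor. The first step holds without any assumption on the labels. Write $\operatorname{mar}_c(u)=u_c-\max_{c'\ne c}u_{c'}$.

**Theorem 2 (forced confidence).** Fix $0<\beta<2/(C-1)$. Uniformly over $N$-aligned models,
$$\mathsf A\Big[\mathbb 1\big\{\max_c\operatorname{mar}_c(u)\ge\beta N\log N\big\}\Big]\ \ge\ \Delta-o(1).$$

The price depends on how cheaply these confident predictions can be placed. We describe a placement by a classifier that may abstain.

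**Definition 2 (skeleton).** A *skeleton* is a randomized map $z\mapsto v\in U$ with finitely many values. Each value is either $0$ or an integer vector with a unique largest coordinate $c$. Put $\hat y=0$ in the first case (*abstention*) and $\hat y=e_c$ in the second. The *cost* of the skeleton is $\mathsf A[\max_cv_c-\langle y,v\rangle]$. It is *balanced* if
$$\mathsf D[\hat y-y]=0,\qquad \mathsf D[(\hat y-y)\otimes v]=0 .$$
Let $\Lambda$ be the infimum of the cost over balanced skeletons.

The cost and the constraints are affine in the conditional law of $v$, so $\Lambda$ is the value of a linear program.

**Proposition 2 (size of the constant).** If $0<\Delta<\tau$, then $\Lambda<\infty$. Under Assumption 1, $\Lambda\ge\eta\Delta$. Equality holds in Example 1.

**Theorem 3 (price of moment alignment).** If $0<\Delta<\tau$, then
$$\frac{2\Lambda}{C-1}\ \le\ \liminf_{N\to\infty}\frac{\mathrm P_N}{N\log N}\ \le\ \limsup_{N\to\infty}\frac{\mathrm P_N}{N\log N}\ \le\ 2\Lambda .$$
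In particular, $\mathrm P_N=(2\Lambda+o(1))N\log N$ for two classes. Under Assumption 1, $\mathrm P_N=\Theta(N\log N)$ for every $C$.

The scale $2N\log N$ arises as follows. At margin $t$, after clearing a denominator, the higher derivatives are combinations of the functions $t^ie^{-jt}$ with $i\le N$ and $1\le j\le N$. In the Laplace domain, each exponent $j$ supplies about $N$ factors $(j-\zeta)/(j+\zeta)$. Each factor acts as a delay of $2/j$, so the total delay is about $2N\sum_{j\le N}1/j$. The proof shows that the derivatives realize this delay and cannot exceed it.

## 4 Moment Alignment and Invariance

### 4.1 Optimal Heads

Chen et al. (2025) evaluate their bounds at a head that is optimal for all sources, or at least weakly Pareto optimal. Such heads cannot be aligned to high order.

**Corollary 1 (optimal heads have bounded order).** Suppose that $\Delta>0$ and Assumption 1 holds. There is an $N_0$, depending only on the domains, such that no encoder has a weakly Pareto optimal head that is $N_0$-aligned.

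### 4.2 Accuracy versus Confidence

Identical feature laws force an average error of at least $\eta+\Delta/2$ in Example 1, by the argument of Zhao and Gordon (2022). Indeed, the prediction has the same law in both domains, so its two rates of disagreement with $h$ sum to at least $a_1-a_2$. Moment alignment avoids this loss.

**Corollary 2 (accuracy can be preserved).** In Example 1 there are $N$-aligned models with classification error $\eta+o(1)$ in both domains and $\mathsf A[\ell]=(2+o(1))\,\eta\Delta N\log N$.

### 4.3 The Role of the Intercept

In Example 1, take $x=\pm\log\frac{1-\eta}{\eta}$ according to $h(z)$, and use a head without an intercept. The loss then depends on the example only through the product of $x$ and the signed label. This product has the same law in both domains, so the Bayes predictor is aligned at every order.

Adding the intercept therefore raises the price from the Bayes risk to $(2+o(1))\eta\Delta N\log N$. This is a reason to leave the intercept out of alignment penalties when class proportions differ. The closed-form expressions of Chen et al. (2025) are derived without one.

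## 5 Limitations and Future Directions

Our lower bounds require an intercept or a constant feature. Without either, the zero encoder is aligned and the price is at most $\log C$.

For $C\ge3$, Theorem 3 determines the leading constant only within a factor $C-1$, and we have no analogue of Theorem 1.

Theorems 2 and 3 are asymptotic, and their proofs need large $N$. At the orders used in practice, Theorem 1 is the applicable result. All statements concern population risks, and we report no experiments.

## 6 Conclusions

With noisy labels and unequal class proportions, aligning $N$ derivatives of an affine softmax head is either impossible or costs $\Theta(N\log N)$ in cross-entropy. The cost comes from a fixed fraction of examples that must be predicted with extreme confidence. In this setting, high-order alignment and small source risk are incompatible for every encoder.

## A Proof of Propositions

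Throughout the appendices, $S\subseteq\mathcal Z$ is a set with $\mathsf D[\mathbb 1_S]=\tau$.

**Proof of Proposition 1.** If $\Delta=0$, the model $x=0$, $\theta=0$ is aligned at every order and has risk $\log C$.

Suppose that $\Delta>0$ and a model is $1$-aligned. Its intercept gradient gives $\mathsf D[p]=\mathsf D[y]$. Let $I=\{c:\mathsf D[y_c]>0\}$ and $f(z)=\mathbb E[\sum_{c\in I}p_c\mid z]$. Then $0<f<1$ and $\mathsf D[f]=\Delta>0$, which forces $\Delta<\tau$. ∎

For $d_1\in\mathbb R^C$ and $d_2\in\mathbf 1^\perp\otimes U$, let $V(d_1,d_2)$ be the infimum of the cost over skeletons with *imbalance*
$$\mathsf D[\hat y-y]=d_1,\qquad\mathsf D[(\hat y-y)\otimes v]=d_2 .$$
Thus $V(0,0)=\Lambda$.

**Lemma 1 (stability).** If $\Delta<\tau$, then $V$ is finite and continuous near $(0,0)$.

*Proof.* Mixtures of skeletons are skeletons. Hence $V$ is a nonnegative convex function, and the set of attainable imbalances is convex. A convex set has the same interior as its closure. It therefore suffices to approximate every $(d_1,d_2)$ with $d_1$ small.

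Put $g=d_1+\mathsf D[y]$. Its positive and negative parts satisfy $\|g^\pm\|_1<\tau$. Output $e_c$ with probability $g_c^+/\tau$ on $S$ and $g_c^-/\tau$ off $S$, and abstain otherwise. This attains $d_1$, and the abstention probability is bounded below.

Now let $v$ be an integer vector with a unique maximum at $c$ and a unique minimum at $c'$. Fix $\lambda\ge0$ and a large integer $R$. On $S$, use abstention mass to output each of $\pm Rv$ with probability $\lambda/R$. This changes the first imbalance by $O(1/R)$ and the second by exactly $\lambda\tau(e_c-e_{c'})\otimes v$. Doing the same off $S$ gives the opposite sign. These tensors span $\mathbf 1^\perp\otimes U$, so finitely many such changes attain $d_2$. Let $R\to\infty$. ∎

**Proof of Proposition 2.** Finiteness follows from Lemma 1. A balanced skeleton satisfies
$$\mathsf A[\mathbb 1\{v\ne0\}]=\sum_c\mathsf A[\hat y_c]\ge\tfrac12\|\mathsf D[\hat y]\|_1=\Delta .$$
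Under Assumption 1, a nonzero output is wrong with conditional probability at least $\eta$, and then it costs at least $1$. Hence $\Lambda\ge\eta\Delta$.

In Example 1, output $e_1$ with probability $\Delta/a_1$ on the inputs of domain 1 with $h=1$. Output $e_2$ with probability $\Delta/(1-a_2)$ on the inputs of domain 2 with $h=2$. Abstain otherwise. Then $\mathsf D[\hat y]=\mathsf D[y]$. Since $e_2=-e_1$ in $U$, both domains have
$$\mathbb E[(\hat y-y)\otimes v]=\eta\Delta\,(e_1-e_2)\otimes e_1 .$$
The skeleton is balanced and costs $\eta\Delta$. It abstains with probability at least $2\eta$ at every input. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

Put $t=u_1-u_2$ and $\sigma(t)=p_1=\frac12+\frac12\tanh(t/2)$. For a function $f$ of $a>0$, take the Fejér mean of its Taylor series about $a=1$, evaluated at $a=0$:
$$\mathcal F f=\sum_{n=0}^{N-1}\Big(1-\frac nN\Big)\frac{(-1)^n}{n!}f^{(n)}(1).$$
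For real $\xi\ne0$, let $\zeta=1/(1-\mathrm i\xi)$. Then $|\zeta|\le1$ and $\zeta/(1-\zeta)=\mathrm i/\xi$, so
$$\mathcal F\frac1{a-\mathrm i\xi}=\sum_{n=0}^{N-1}\Big(1-\frac nN\Big)\zeta^{n+1}=\frac{\mathrm i}{\xi}+\frac{1-\zeta^N}{N\xi^2}.$$
The real part has absolute value at most $2/(N\xi^2)$. For $t\ne0$, the partial fraction expansion
$$\tanh\frac{at}2=\frac2t\sum_{j\in\mathbb Z\text{ odd}}\operatorname{Re}\frac1{a-\mathrm i\pi j/t}$$
may be differentiated termwise. Since $\sum_{j\in\mathbb Z\text{ odd}}j^{-2}=\pi^2/4$, we obtain
$$|\mathcal F\tanh(at/2)|\le|t|/N .$$

Now let
$$f(a)=\partial_{b_1}(\mathcal L_{\mu_1}-\mathcal L_{\mu_2})(a\theta)=\tfrac12\mathsf D[\tanh(at/2)]-\mathsf D[y_1].$$
The chain rule gives $|\mathcal Ff|\le\mathcal E_N$. As $\mathcal F$ preserves constants, $\Delta\le\mathcal E_N+\mathsf A[|t|]/N$. The label opposes the sign of $t$ with conditional probability at least $\eta$, and then $\ell\ge|t|$. Thus $\mathsf A[\ell]\ge\eta\mathsf A[|t|]$, which proves the inequality.

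For tightness, multiply the skeleton of Example 1 by $B=(1+\varepsilon)N$. Use the feature $x=t\in\{0,\pm B\}$ and the head $W=(\frac12,-\frac12)^\top$, $b=0$. The risk is at most $\eta\Delta B+\log2$. By balance, the gradient discrepancy is $O(Be^{-B})$.

For $2\le n\le N$, the contributions of $t=0$ cancel between the domains. At $t=\pm B$,
$$\|\theta\|^{n-1}\|\nabla_\theta^n\ell\|_F=\sqrt2\,(1+B^2)^{n/2}|\sigma^{(n-1)}(B)|,\qquad|\sigma^{(n-1)}(B)|\le\sum_{j\ge1}j^{N}e^{-jB}=O(e^{-B}).$$
Therefore $\mathcal E_N=O\big(B\cdot\Pr[\operatorname{Poisson}(B+1)<N]\big)=e^{-\Omega(N)}$. ∎

### B.2 Reduction to Logits

A polynomial on $U$ is a polynomial in $\bar u=(u_c-u_C)_{c<C}$. Define
$$\mathcal H_N=\operatorname{span}\{P\,\partial^\nu\psi:\ 2\le|\nu|\le N,\ P\text{ a polynomial on }U,\ \deg P\le|\nu|\}.$$
Consider the heads that produce the logits $u+A\bar u+a$, for a matrix $A$ and a vector $a$. Differentiating in $(A,a)$ at zero shows that every $N$-aligned model satisfies
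$$\mathsf D[p-y]=0,\qquad\mathsf D[(p-y)\otimes u]=0,\qquad\mathsf D[g(u)]=0\quad(g\in\mathcal H_N),\tag{1}$$
where $u$ is read in $U$. Conversely, if random logits satisfy (1), then the features $x=\bar u$ with the head $x\mapsto(x,0)$ form an $N$-aligned model.

We repeatedly use the identity
$$\partial_{u_c}p^\alpha=(\alpha_c-|\alpha|p_c)\,p^\alpha .\tag{2}$$
By induction, it has two consequences.

- **(a)** The derivatives $\partial^\nu\psi$ with $1\le|\nu|\le n$ span exactly the polynomials in $p$ of degree at most $n$. One inclusion is immediate. The other follows from $p_cp^\alpha=(\alpha_c-\partial_{u_c})p^\alpha/|\alpha|$ and $1=\sum_cp_c$.
- **(b)** If $|\nu|\ge2$, the polynomial $\partial^\nu\psi$ vanishes at every vertex $p=e_c$, because the right side of (2) does. Hence $g(te_c)\to0$ as $t\to\infty$ for every $g\in\mathcal H_N$.

### B.3 Proof of Theorem 2

**Lemma 2 (delayed step).** Fix $0<\beta<2/(C-1)$ and let $B=\beta N\log N$. For each class $c$ there are $g_c\in\mathcal H_N$ and $q_c:U\to[0,1]$ such that $q_c(u)=0$ unless $\operatorname{mar}_c(u)\ge B$, and
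$$\sup_U|p_c+g_c-q_c|\to0 .$$

*Proof.* By symmetry we treat class 1. Put $k=C-1$ and use the coordinates $s_c=u_1-u_c$ for $c\ge2$. Then $\partial_{s_c}=-\partial_{u_c}$ and $e^{-s_c}=p_c/p_1$. The margin is $\underline s=\min_cs_c$. Set
$$m=\Big\lceil\frac N{\log N}\Big\rceil,\qquad M=\Big\lfloor\frac{N-2m}k\Big\rfloor,\qquad L=\lceil\log^2N\rceil,\qquad J=\Big\lfloor\frac N{\log^3N}\Big\rfloor,$$
and
$$T=2M\sum_{L<j\le J}\frac1j=\Big(\frac2k-o(1)\Big)N\log N .$$

*Step 1: a step function in one variable.* Define
$$\Phi_0(\zeta)=\prod_{j=1}^L\Big(\frac j{j+\zeta}\Big)^M,\qquad\Phi(\zeta)=\Phi_0(\zeta)\prod_{j=L+1}^J\Big(\frac{j-\zeta}{j+\zeta}\Big)^M .$$
For $0\le i\le M$, let
$$f_i(x)=\frac1{2\pi\mathrm i}\oint\Phi(\zeta)\,e^{x\zeta}\,\frac{d\zeta}{\zeta^{i+1}},$$
where the contour encloses all poles. Then $f_i'=f_{i-1}$ for $i\ge1$. By residues, $f_M(x)=\sum_{j=0}^JP_j(x)e^{-jx}$ with real polynomials $P_j$ of degree at most $M$.

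For $x\ge0$, the contour may be replaced by any vertical line in the right half-plane. There every factor of $\Phi$ has modulus at most $1$, and one factor is at most $1/|\zeta|$. On $\operatorname{Re}\zeta=L$, every factor of $\Phi_0$ has modulus at most $\frac12$. The lines $\operatorname{Re}\zeta=\frac12$ and $\operatorname{Re}\zeta=L$ therefore give
$$|f_i(x)|\le2^ie^{x/2},\qquad|f_i(x)|\le2^{-LM}e^{Lx}\qquad(x\ge0).\tag{3}$$
The circle $|\zeta|=2J$ gives
$$|f_i(x)|\le3^{MJ}e^{2J|x|}\qquad(x\le0).\tag{4}$$

Let $G$ be the distribution function of a sum of independent exponential variables, $M$ of each rate $1,\dots,L$. The Laplace transform of $G(x-T)$ is $\Phi_0(\zeta)e^{-T\zeta}/\zeta$. For real $\xi$,
$$\frac{j-\mathrm i\xi}{j+\mathrm i\xi}=e^{-2\mathrm i\arctan(\xi/j)} .$$
Since $|\arctan a-a|\le|a|^3/3$, it follows that
$$|\Phi(\mathrm i\xi)-\Phi_0(\mathrm i\xi)e^{-\mathrm iT\xi}|\le M|\xi|^3(1+\xi^2)^{-M/2}.$$
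The difference between the Laplace transforms of $f_0$ and $G(\cdot-T)$ is regular at $0$. Inverting it on the imaginary axis yields
$$\sup_{x\ge0}|f_0(x)-G(x-T)|\le\frac M{2\pi}\int_{\mathbb R}\xi^2(1+\xi^2)^{-M/2}\,d\xi=O(M^{-1/2}).\tag{5}$$

*Step 2: a combination of head derivatives.* Define the cutoff polynomial
$$\chi(a)=\sum_{i=m}^{2m-1}\binom{2m-1}ia^i(1-a)^{2m-1-i},$$
and put
$$F=\Big(\prod_{c\ge2}\partial_{s_c}^M\Big)\Big[\chi(p_1)\prod_{c\ge2}f_M(s_c+m)\Big].$$
The bracket is a sum of terms $P(s)\,\chi(p_1)e^{-\alpha\cdot s}$ with $\deg P\le kM$ and $|\alpha|\le kJ\le m$. Since $p_1^m$ divides $\chi(p_1)$, each $\chi(p_1)e^{-\alpha\cdot s}$ is a polynomial in $p$ of degree less than $2m$. By (a), it is a combination of the $\partial^\nu\psi$ with $1\le|\nu|<2m$.

Leibniz's rule now writes $F$ as a sum of terms $\tilde P\,\partial^{\nu+\gamma}\psi$ with $\deg\tilde P\le|\gamma|\le kM$. Their orders are at most $2m+kM\le N$, and the terms of order one have constant coefficients. Hence
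$$F=\langle\lambda,p\rangle+g\qquad\text{for some }\lambda\in\mathbb R^C,\ g\in\mathcal H_N.\tag{6}$$

*Step 3: derivatives of the cutoff are negligible.* Write $x_c=s_c+m$. Then
$$F=\sum_{\iota\in\{0,\dots,M\}^k}\partial_s^\iota[\chi(p_1)]\ \prod_{c\ge2}\binom M{\iota_c}f_{\iota_c}(x_c).\tag{7}$$
Below, $K$ denotes a quantity of size $e^{O(N\log N)}$, independent of $u$, that may change between lines.

By (2), a derivative in $s_c$ turns a monomial in $p$ into multiples of that monomial which contain $p_c$. It multiplies the sum of absolute coefficients by at most $2N$. Expanding $\chi$ in powers of $p_1$ therefore gives
$$|\partial_s^\iota[\chi(p_1)]|\le Kp_1^m\prod_{c:\,\iota_c>0}p_c .$$
We may also expand $1-\chi$, using $1-p_1=\sum_{c\ge2}p_c$. All its monomials then have degree at least $m$ in $p_2,\dots,p_C$. This gives $|\partial_s^\iota[\chi(p_1)]|\le K(1-p_1)^m$ for $\iota\ne0$.

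We have $p_1\le e^{\underline s}$ and $1-p_1\le ke^{-\underline s}$. The geometric mean of the two bounds thus gives
$$|\partial_s^\iota[\chi(p_1)]|\le Ke^{-m|\underline s|/2}\prod_{c:\,\iota_c>0}p_c^{1/2}\qquad(\iota\ne0).\tag{8}$$
When $\underline s\le0$, (8) also holds for $\iota=0$.

Consider a factor in (7) with $x_c\ge0$. If $\iota_c=0$, it is at most $2$ in absolute value, by (5). If $\iota_c>0$, then (3) and $p_c\le e^{-s_c}$ give $p_c^{1/2}|f_{\iota_c}(x_c)|\le2^Me^{m/2}$. Such factors, the binomial coefficients and the number of terms can all be absorbed into $K$. There are three regions.

- If $\underline s\ge m$, the terms with $\iota\ne0$ total at most $Ke^{-m^2/2}$.
- If $|\underline s|\le m$, some $x_c$ lies in $[0,2m]$. By the second bound in (3), the terms with $\iota\ne0$ total at most $K2^{-LM}e^{2Lm}$.
- If $\underline s\le-m$, then by (4) all terms together total at most $K3^{kMJ}e^{-(m/2-2kJ)|\underline s|}$.

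Each bound tends to zero uniformly, because
$$m^2\gg MJ\gg N\log N,\qquad LM\gg N\log N,\qquad M\gg m\gg J .$$
In the first two regions, apply (5) to the term $\iota=0$. We conclude that $\sup_U|F-q_1|\to0$, where
$$q_1(u)=\chi(p_1)\prod_{c\ge2}G(s_c+m-T).$$
This function takes values in $[0,1]$. It vanishes unless $\underline s\ge T-m$, and $T-m\ge B$ for large $N$.

*Step 4: the linear part.* Let $u=te_c$ and $t\to\infty$. By (6) and (b), $F\to\lambda_c$. Also $q_1\to\mathbb 1\{c=1\}$. Hence $\lambda=e_1+o(1)$, and the lemma holds with $g_1=g$. ∎

For an $N$-aligned model, (1) and Lemma 2 give
$$\mathsf D[q_c]=\mathsf D[y_c]+o(1),\tag{9}$$
uniformly over models. Therefore $\sum_c\mathsf A[q_c]\ge\frac12\sum_c|\mathsf D[q_c]|=\Delta-o(1)$. The functions $q_c$ are at most $1$ and live on the disjoint events $\{\operatorname{mar}_c\ge B\}$. This proves Theorem 2. ∎

### B.4 Proof of Theorem 3: Lower Bound

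Take $\beta$, $B$ and $q_c$ as in Lemma 2, and fix an $N$-aligned model. We convert it into a nearly balanced skeleton.

Let $u^{[c]}$ be $u$ with its $c$-th coordinate raised to $\max u$. Put
$$\tilde q_c=p_cq_c,\qquad r_c=p_c\,u^{[c]}/B .$$
Then $|\tilde q_c-q_c|\le Ce^{-B}$. Also $\|r_c-p_cu/B\|\le1/B$, since $p_c\le e^{-(\max u-u_c)}$. By (1) and (9),
$$\mathsf D[\tilde q-y]=o(1),\qquad\mathsf D\Big[\sum_c(e_c-y)\otimes r_c\Big]=O(1/B).\tag{10}$$
Moreover,
$$\sum_c\langle e_c-y,r_c\rangle\le\frac{\max u-\langle y,u\rangle}B\le\frac\ell B.\tag{11}$$

The $c$-th coordinate of $r_c-\tilde q_ce_c$ is maximal, because $q_c>0$ implies $\operatorname{mar}_c(u)\ge B$. So in $U$ we can write
$$r_c=\tilde q_ce_c-\sum_{c'\ne c}\rho_{cc'}e_{c'}$$
with integrable functions $\rho_{cc'}\ge0$.

For a large integer $R$, define a skeleton by first drawing $u$ from the model and then outputting

- $e_c$ with probability $(1-C^2R^{-1/2})\tilde q_c$;
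- $e_c-Re_{c'}$ with probability $\min(\rho_{cc'},\sqrt R)/R$;
- $0$ otherwise.

As $R\to\infty$, we have $\mathbb E[\hat y_c\mid u]\to\tilde q_c$ and $\mathbb E[\hat y_cv\mid u]\to r_c$ in $L^1$. For $R$ large enough, (10) and (11) show that the imbalance is $o(1)$ and the cost is at most $\mathsf A[\ell]/B+o(1)$.

Lemma 1 gives $\mathsf A[\ell]/B\ge\Lambda-o(1)$, uniformly over aligned models. Let $\beta\uparrow2/(C-1)$. ∎

### B.5 Proof of Theorem 3: Upper Bound

Beyond margin $2N\log N$, a very small correction makes a prediction behave exactly like a hard one.

**Lemma 3 (exact cancellation).** Fix $\beta>2$ and an integer vector $v$ with a unique maximum at $c$. Let $B=\beta N\log N$. There is a signed measure $\omega_v$ on $U$, with all moments finite, such that
$$\int d\omega_v=1,\quad\int u\,d\omega_v=Bv,\quad\int p\,d\omega_v=e_c,\quad\int p\otimes u\,d\omega_v=e_c\otimes Bv,$$
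and $\int g\,d\omega_v=0$ for all $g\in\mathcal H_N$. Moreover,
$$\int(1+\|u\|)\,d|\omega_v-\delta_{Bv}|\to0 .$$

*Proof.* We work on the ray $u=tv$, $t\ge0$. Put $Z(t)=\sum_{c'}e^{-t(v_c-v_{c'})}$ and $J=N(\max v-\min v)$. Let
$$\mathcal M=\operatorname{span}\{t^ie^{-jt}:0\le i\le N,\ 1\le j\le J\}.$$
By (a) and (b), $Z^Ng\in\mathcal M$ whenever $g$ belongs to $\mathcal H_N$ or is an entry of $p-e_c$ or $(p-e_c)\otimes u$. The functions $Z^N-1$ and $t(Z^N-1)$ also lie in $\mathcal M$.

We will find a function $w$ on $[0,\infty)$ with
$$\int fw\,dt=f(B)\quad(f\in\mathcal M),\qquad\int w\,dt=\int tw\,dt=0.\tag{12}$$
Then the image on the ray of the measure $Z^N(\delta_B-w\,dt)$ satisfies all the stated identities.

Define
$$Q(\zeta)=\Big(\frac\zeta{1+\zeta}\Big)^2\prod_{j=1}^J\Big(\frac{\zeta-j}{\zeta+j}\Big)^{N+1}.$$
Let $\Pi$ be the sum of the principal parts of $e^{-B\zeta}/Q(\zeta)$ at $1,\dots,J$. The real rational function $Q\Pi$ vanishes at infinity and has poles only at negative integers. It is therefore the Laplace transform of a decaying exponential polynomial $w$.

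The difference $Q\Pi-e^{-B\zeta}$ vanishes to order at least $N+1$ at each $j\le J$, and $Q\Pi$ vanishes to order at least two at $0$. These are the conditions (12).

It remains to bound $w$. Let $\Gamma$ be the boundary of the rectangle $\frac12\le\operatorname{Re}\zeta\le2J$, $|\operatorname{Im}\zeta|\le J$. On $\Gamma$ we have $|\zeta-j|\ge j-\frac12$ for all $j\le J$. Thus
$$\Big|\frac{\zeta+j}{\zeta-j}\Big|=\Big(1+\frac{4j\operatorname{Re}\zeta}{|\zeta-j|^2}\Big)^{1/2}\le\exp\frac{2j\operatorname{Re}\zeta}{(j-\frac12)^2}.\tag{13}$$
Since $\sum_{j\le J}j/(j-\frac12)^2=\log N+O(1)$, on $\Gamma$ we get
$$\Big|\frac{e^{-B\zeta}}{Q(\zeta)}\Big|\le9\exp\big(-\operatorname{Re}\zeta\,[B-2N\log N-O(N)]\big)=e^{-\Omega(N\log N)}.$$
Outside the rectangle, Cauchy's formula gives
$$\Pi(\zeta)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{e^{-B\zeta'}}{Q(\zeta')}\,\frac{d\zeta'}{\zeta-\zeta'} .$$
Hence $|\Pi(\zeta)|\le e^{-\Omega(N\log N)}/(1+|\zeta|)$ on the line $\operatorname{Re}\zeta=-1/N$. On that line, (13) also holds at $-\zeta$ and gives $|Q(\zeta)|\le N^{O(1)}$.

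By Plancherel's theorem, $\|we^{t/N}\|_2=e^{-\Omega(N\log N)}$. The Cauchy–Schwarz inequality gives a bound of the same form for $\int(1+t)|w|\,dt$. Finally, $Z^N\le C^N$ and $(1+B)(Z(B)^N-1)\to0$, which proves the last claim. ∎

We now choose a balanced skeleton whose cost is arbitrarily close to $\Lambda$ and whose abstention probability is bounded below. By Lemma 1, it suffices to take a nearly optimal skeleton with imbalance $(\varepsilon\mathsf D[y]/(1-\varepsilon),0)$ and replace its output by $0$ with a small probability $\varepsilon$.

For each value $v$, let $\lambda_v$ be its probability in domain 1 minus its probability in domain 2. Summing the coordinates of $\mathsf D[\hat y-y]=0$ gives $\lambda_0=0$. Fix $\beta>2$, start from the logits $u=Bv$, and set
$$\kappa=\frac1\tau\sum_{v\ne0}\lambda_v(\omega_v-\delta_{Bv}).$$
This signed measure has zero mass and zero mean, and $\int(1+\|u\|)\,d|\kappa|\to0$. Write $\kappa=\kappa^+-\kappa^-$, and let $\check\kappa^-$ be the reflection of $\kappa^-$ through the origin.

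At every input, remove mass $|\kappa|(U)$ from the output $0$. This is possible for large $N$. Replace it by $\kappa^++\check\kappa^-$ on $S$, and by $\kappa^-+\check\kappa^-$ off $S$.

Both replacements have the removed mass and mean zero, so $\mathsf D[y\otimes u]=B\,\mathsf D[y\otimes v]$ still holds. The difference between the two laws of $u$ changes by $\tau\kappa$ and becomes $\sum_{v\ne0}\lambda_v\omega_v$. By Lemma 3,
$$\mathsf D[p]=\mathsf D[\hat y],\qquad\mathsf D[p\otimes u]=B\,\mathsf D[\hat y\otimes v],\qquad\mathsf D[g]=0\quad(g\in\mathcal H_N).$$
Since the skeleton is balanced, (1) holds and the model is $N$-aligned.

As $\ell\le\max u-\langle y,u\rangle+\log C$, the risk is at most $B$ times the cost of the skeleton, plus $\log C+o(1)$. Let $\beta\downarrow2$ and let the cost tend to $\Lambda$. ∎

## C Proof of Corollaries

**Proof of Corollary 1.** An aligned model has the same gradient in both domains. If its head is weakly Pareto optimal, this gradient is zero, since otherwise a small step would lower both risks. By convexity the head minimizes both risks, so $\mathsf A[\ell]\le\log C$. But $\mathrm P_N>\log C$ for large $N$, by Propositions 1 and 2 and Theorem 3. ∎

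**Proof of Corollary 2.** Apply the construction of Appendix B.5 to the skeleton of Example 1, and write $t=u_1-u_2$. Apart from mass $o(1)$, every nonzero logit predicts $h(z)$.

Fix a large $N$. At every input, keep mass $1/N$ at $t=0$. Move the remaining abstentions to $t=\pm\varepsilon$, with the sign that predicts $h(z)$. This violates the finitely many equations (1) by $O(\varepsilon)$.

The functions $1,t,\sigma(t),t\sigma(t)$, together with a basis of $\mathcal H_N$, are linearly independent, as their behavior at $t\to\pm\infty$ shows. So the violations are cancelled by a signed measure on a fixed finite set, with zero mass, zero mean and total variation $O(\varepsilon)$. For small enough $\varepsilon$, insert this measure as in Appendix B.5, using the reserved mass.

The resulting model is $N$-aligned and predicts $h$ with probability $1-o(1)$. Letting $\beta\downarrow2$ slowly gives the upper bound on its risk. Theorem 3 gives the matching lower bound. ∎

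## D More Related Work

**Costs of invariance.** The closest results are the lower bounds of Zhao et al. (2019) and Zhao and Gordon (2022) for representations with similar laws across domains. Xian et al. (2023) characterize the least error under demographic parity by a Wasserstein barycenter problem. Our question is modeled on theirs. Their constraints are met by a constant predictor, so they cannot force a cross-entropy above $\log C$. The conflict between first-order calibration and further parity constraints under unequal base rates goes back to Kleinberg et al. (2017). Proposition 1 is an elementary instance of it.

**Derivative matching.** Hemati et al. (2023) and Chen et al. (2025) give upper bounds on transfer in terms of derivative discrepancies. Rosenfeld et al. (2021) show that small invariance penalties need not give invariant predictors. Wang et al. (2026) compare gradient-matching and other penalties through their expansions on a bilinear model. Our bounds instead concern the least source risk over all encoders.

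**Analytic tools.** Sao (2026) studies how the complex singularities of softmax restrict Taylor expansions. Theorem 1 combines the same poles with classical Fejér summation. The use of Blaschke products for sums of exponentials comes from the theory of Müntz polynomials (Newman, 1976; Borwein and Erdélyi, 1995), and Lemma 3 adapts that method. Approximating a delay by all-pass factors is standard in control theory. The main new ingredient is Lemma 2, which realizes this delay within the span of the derivatives of a softmax head.
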